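# The quantum complexity of the original A-optimal projection iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A-optimal projection (AOP) is an iterative dimensionality reduction algorithm designed for regression. Pan *et al.* [Phys. Rev. A 102, 052402 (2020)] reduced the cost of its quantum version from exponential to quadratic in the number of iterations $s$. Their algorithm treats a reformulated iteration in which the final projection subspace is part of the input and only singular values change. In this paper, we determine the cost of the original iteration, in which the subspace moves. Let $\kappa$ bound the condition number of the regularized data matrix, and let $\gamma$ be the overlap of the initial subspace with its leading singular subspace. For a fixed regularization coefficient, we show that the query complexity of preparing the $s$th iterate within error $\epsilon$ is

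$$\min\{\gamma^{-2},\kappa^{2s}\},$$

up to factors polynomial in $s$, $\kappa$, $1/\epsilon$ and the normalization of the input. No spectral gap is assumed. Thus an inverse polynomial overlap suffices for a polynomial-time algorithm, while without an overlap promise the exponential dependence on $s$ is unavoidable and its base is exactly $\kappa^2$.

## I. Introduction

Quantum algorithms for linear algebra [1] can handle suitably encoded matrices in time polylogarithmic in their dimension. This has motivated quantum versions of many machine learning methods. Dimensionality reduction is a natural target, and quantum algorithms are known for principal component analysis (PCA) [2] and discriminant analysis [3].

For regression tasks, He *et al.* introduced A-optimal projection (AOP) [4]. Their algorithm starts from the PCA of the data matrix $X$ and repeatedly updates the projection using a graph-regularized matrix $\widetilde X$. Duan *et al.* proposed a quantum version [5]. Pan *et al.* showed that its cost is exponential in the number of iterations $s$, and obtained a quadratic cost by updating the singular values in the computational basis [6]. Both quantum algorithms replace the initial matrix by the PCA of $\widetilde X$. After this change the singular vectors never move, and the iteration becomes scalar arithmetic. It is natural to ask whether the exponential cost can also be removed from the iteration that He *et al.* actually proposed.

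To our knowledge, existing methods do not answer this question. Nesting singular value transformations [7] multiplies the cost at every iteration, and quantum dynamic programming [8] exchanges exponential depth for exponential width. Carleman embeddings [9] treat polynomial maps under a contraction condition. Solvers for nonlinear matrix equations [10–12] use a closed form or an invariant subspace to obtain the solution, and do not follow an iteration. The quantum power method of Ref. [13] performs tomography, so its cost is polynomial in the dimension.

In this paper, we give a quantum algorithm for the original iteration, and a lower bound with the same dependence on $\Gamma=\min\{\gamma^{-2},\kappa^{2s}\}$. The algorithm rests on three facts that we prove about the iteration:

1. The condition number of the iterates grows at most linearly in $s$, from any orthonormal start.
2. The projectors onto the moving subspaces can be implemented at cost linear in $\Gamma$, without knowing any eigenvalue.
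3. A decreasing potential bounds the amplification of normalization errors, independently of $s$, $\gamma$ and the dimensions.

We combine these with several earlier ideas. Estimating the normalization constants one at a time is due to Pan *et al.* [6]. We also use the catalyst construction of Belovs, Jeffery and Yolcu [14], the correspondence between continued fractions and resolvents on trees [15, 16], and history linear systems [17]. The comparison of positive matrices in our error analysis is in the style used for Riccati recursions [18].

Section II reviews the classical and quantum AOP algorithms and states the lower bound. Section III presents the algorithm and its complexity. We discuss the results in Sec. IV and conclude in Sec. V. The detailed proofs are in the appendices.

## II. Review of the AOP algorithms and a lower bound

### A. The original AOP algorithm

Let $X$ be an $n\times m$ data matrix and $L$ the Laplacian of a nearest-neighbor graph on its columns. Put $\widetilde X=X\Sigma$, where $\Sigma\Sigma^T=I+\lambda_1L$, and let $M=\widetilde X\widetilde X^T$. We assume that the nonzero singular values of $\widetilde X$ lie in $[1/\kappa,1]$, and we write $\lambda=\lambda_2>0$ for the second regularization coefficient.

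AOP seeks an $n\times k$ matrix $A$ for which $\mathrm{tr}(A^TMA+\lambda I)^{-1}$ is small. It starts from the PCA of $X$ and repeats

$$B\leftarrow(\widetilde X^TAA^T\widetilde X+\lambda I)^{-1}\widetilde X^TA,\qquad A\leftarrow(\widetilde XBB^T\widetilde X^T)^{+}\widetilde XB,$$

rescaling $A$ each time so that $\|A\|_F\le1$. Here $+$ is the pseudoinverse, which is needed because the matrix has rank $k$.

Let $N=A^TMA$, and let $P'$ be the orthogonal projector onto the column space of $MA$. Since $\widetilde XB=MA(N+\lambda I)^{-1}$, one round sends $A$ to

$$\begin{aligned}\Phi(A)&=MA(A^TM^2A)^{-1}(N+\lambda I)\\&=P'A(I+\lambda N^{-1})=P'A+\lambda\,((MA)^{+})^T.\end{aligned}\tag{1}$$

We allow any start $A_0=Q/\sqrt k$, where $Q$ has orthonormal columns in the range of $M$. For $0\le\delta\le1/2$, a *$\delta$-run* is a sequence

$$A_{t+1}=\Phi(A_t)/c_{t+1},\qquad c_{t+1}>0,\qquad e^{-\delta}\le\|A_{t+1}\|_F\le1.\tag{2}$$

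The *exact run* has $\delta=0$. If $V_0$ is the column space of $A_0$, then that of $A_t$ is $V_t=M^tV_0$ in every run. We denote its projector by $P_t$. The task is to prepare $|\psi_{A_s}\rangle$, where $|\psi_A\rangle=\|A\|_F^{-1}\sum_{i,j}A_{ij}|i\rangle|j\rangle$.

### B. The previous quantum algorithms

References [5, 6] take the columns of $Q$ to be the leading left singular vectors $\mathbf u_j$ of $\widetilde X$, with singular values $\sigma_j$. Then $A_t=\sum_j\beta_j|\mathbf u_j\rangle\langle j|$, and Eq. (2) reduces to

$$\beta_j\leftarrow\frac1{c}\Big(\beta_j+\frac{\lambda}{\sigma_j^2\beta_j}\Big).\tag{3}$$

Pan *et al.* write $\sigma_j^2$ into a register by phase estimation, evaluate Eq. (3) reversibly, and find each $c$ by amplitude estimation. For the original start, $A_tA_t^T$ generally does not commute with $M$, so there is no fixed basis in which to do this.

### C. Input model and lower bound

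A block-encoding of $F$ with normalization $\alpha$ and error $\epsilon$ is a unitary whose top left block, multiplied by $\alpha$, is within $\epsilon$ of $F$ in operator norm. We assume controlled access to the following oracles and their inverses:

- an exact block-encoding $U_M$ of $M$ with normalization $\alpha\ge1$;
- a unitary $U_0$ that prepares $|\psi_{A_0}\rangle$;
- the reflection $J=2P_0-I$.

The input model of Ref. [6] provides all three. A circuit preparing a state block-encodes its reduced density matrix [7]. Hence the circuit for $|\psi_{\widetilde X}\rangle$ gives $U_M$ with $\alpha=\|\widetilde X\|_F^2$. Likewise $U_0$ encodes $P_0/k$, and amplitude amplification gives $J$ with $O(k)$ calls.

Let $\Pi$ project onto the span of $k$ leading eigenvectors of $M$, with ties broken in any way. The start has *overlap at least $\gamma$* if $\|\Pi x\|\ge\gamma\|x\|$ for all $x\in V_0$. The value $\gamma=0$ means that nothing is promised. The bounds $\kappa$ and $\gamma$ are known to the algorithm, and

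$$\Gamma=\min\{\gamma^{-2},\kappa^{2s}\}.$$

**Theorem 1.** *Let $\lambda,s,\kappa,\gamma$ be given, with $\Gamma$ larger than an absolute constant. Suppose that, on every input with these parameters, an algorithm outputs with probability $0.99$ a state within trace distance $0.01$ of $|\psi_{A_s}\rangle$ for some run. Then it makes $\Omega(\Gamma)$ queries to $U_M$. This holds even for $n=4$, $k=2$, $\alpha=1$ and a known matrix $A_0$ obtained from the PCA of $X$.*

The proof is in Appendix A. Grover search would suggest $1/\gamma$. The square arises because a perturbation can couple two columns whose growth under $M^s$ differs by another factor of $1/\gamma$.

## III. A quantum algorithm for the original iteration

**Theorem 2.** *Let $0<\epsilon,\delta\le1/2$.*

*(a) There is a quantum algorithm that, with probability at least $1-\epsilon$, outputs the constants $c_1,\dots,c_s$ of a $\delta$-run and a state within $\epsilon$ of $|\psi_{A_s}\rangle$ for that run. Its query complexity is*

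$$\Gamma\cdot\mathrm{poly}(s,\kappa,\alpha,1/\lambda,1/\delta,1/\epsilon).$$

*(b) For every fixed $\lambda>0$, the state $|\psi_{A_s}\rangle$ of the exact run can be prepared within error $\epsilon$ using $\Gamma\cdot\mathrm{poly}(s,\kappa,\alpha,1/\epsilon)$ queries.*

*The gate complexity obeys the same bounds, up to a factor polynomial in the number of qubits on which the oracles act.*

We use the following results of Ref. [7].

- **(T1)** Linear combinations and products of block-encoded matrices can be block-encoded with one call to each. Normalizations add, with the absolute values of the weights, and multiply, respectively.
- **(T2)** If $F$ has normalization $a$ and $\|F^{-1}\|\le b$, then $F^{-1}$ can be encoded with normalization $O(b)$ and error $\epsilon$ using $\mathrm{poly}(a,b,\log(1/\epsilon))$ calls.
- **(T3)** If $F$ is Hermitian with normalization $a$, and $q$ is a real polynomial with $|q|\le1/2$ on $[-1,1]$, then $q(F/a)$ can be encoded with normalization 1 using $O(\deg q)$ calls.
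- **(T4)** An encoding of a unitary with normalization $O(1)$ and error $\epsilon$ gives one with normalization 1 and error $O(\epsilon)$, using $O(1)$ calls.

Every block that we construct is a polynomial in $M$ and $P_0$, so it preserves the range of $M$. We restrict to this range and assume $\kappa^{-2}I\le M\le I$ from now on.

### A. The algorithm

For a matrix $A$ with column projector $P$, put $\rho=AA^T$ and $H=PMP$. Then $AN^{-1}A^T=H^+$ and $A^T\rho^+A=I$, so Eq. (1) gives

$$\Phi(A)=P'(P+\lambda H^+\rho^+)A,\tag{4}$$

$$\Phi(A)\Phi(A)^T=P'\big(\rho+2\lambda H^++\lambda^2H^+\rho^+H^+\big)P'=:\mathcal F(\rho).\tag{5}$$

Thus the subspaces evolve on their own. Given the subspaces, $\rho_t$ obeys a recursion without subtractions. Given $\rho_t$, the recursion for $A_t$ is linear. We treat these three layers in turn, using the following lemmas, which are proved in Appendices B–D. Put

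$$\chi=\kappa^2+s/\lambda.$$

**Lemma 1.** *In every run and for all $t\le s$, the singular values of $\sqrt kA_t$ lie in $[1/(2\chi),\chi]$. Moreover, $c_{t+1}\ge\|\Phi(A_t)\|_F\ge1/(2\kappa)+k\lambda$.*

**Lemma 2.** *For $t\le s$, the projector $P_t$ can be block-encoded with error $\epsilon$ and normalization $O(s\log\kappa+\log(1/\epsilon))$ using $\Gamma\cdot\mathrm{poly}(s,\kappa,\alpha,1/\epsilon)$ queries.*

**Lemma 3.** *Let $Z_1,\dots,Z_d$ be positive definite matrices of norm at most $\beta$ such that*

$$Z_i^{-1}=W_i+\sum_{j<i}K_{ij}Z_jK_{ij}^T,\qquad W_i\ge0.\tag{6}$$

*Then $Z_d$ is the top left block of $\mathcal L^{-1}$, where $\mathcal L$ acts on $d-1$ additional qubits and $\|\mathcal L^{-1}\|\le d^2\beta$. The matrix $\mathcal L$ is a sum of $d^2$ terms, each a tensor product of one $W_i$, $K_{ij}$ or $-K_{ij}^T$ with single-qubit operators of norm 1.*

Suppose that $c_1,\dots,c_t$ are already known as classical numbers. Stage $t$ proceeds as follows.

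**1. Subspaces.** Encode $P_0,\dots,P_s$ by Lemma 2.

**2. Compressed inverses.** For $i\le t$, use (T2) to encode

$$H_i^+=(P_iMP_i+I-P_i)^{-1}-(I-P_i).$$

**3. Gram matrices.** Let $R_i=k\rho_i+I-P_i$, so that $R_0=I$. By Eq. (5), with $c=c_{i+1}$,

$$R_{i+1}=W+KR_iK^T+K'R_i^{-1}K'^T,$$

where

$$W=I-P_{i+1}+\frac{2k\lambda}{c^2}P_{i+1}H_i^+P_{i+1},\qquad K=\frac{P_{i+1}P_i}{c},\qquad K'=\frac{k\lambda}{c}P_{i+1}H_i^+ .$$

The sequence $R_0^{-1},R_0,R_1^{-1},R_1,\dots,R_i^{-1}$ therefore has the form (6). Encode each $R_i^{-1}$, $i\le t$, by a single inversion of the matrix $\mathcal L$ of Lemma 3.

**4. Iterates.** Let $F_i=P_{i+1}(P_i+k\lambda H_i^+R_i^{-1})$, and for $i<t$ let $E_i=F_i/c_{i+1}$. By Eq. (4), $F_iA_i=\Phi(A_i)$. Since $F_i=F_iP_i$, we have $E_i=A_{i+1}A_i^+$. Invert

$$\mathcal H=I-\sum_{i<t}|i+1\rangle\langle i|\otimes E_i .$$

For $j>i$, the $(j,i)$ block of $\mathcal H^{-1}$ is

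$$E_{j-1}\cdots E_i=A_jA_i^+.\tag{7}$$

In particular, the $(t,0)$ block maps $A_0$ to $A_t$.

**5. Estimation or output.** Apply this block to the first register of $|\psi_{A_0}\rangle$. If $t=s$, postselect and output the state. Otherwise apply $F_t/(1+k\lambda)$ as well, which gives a vector of norm $\|\Phi(A_t)\|_F/(1+k\lambda)$. By amplitude estimation [19], find $\hat c$ within a factor $e^{\delta/2}$ of $\|\Phi(A_t)\|_F$. Set $c_{t+1}=e^{\delta/2}\hat c$, which satisfies Eq. (2), and go to stage $t+1$.

### B. The complexity of the algorithm

*Proof of Theorem 2(a).* Assume that the estimates so far are correct. By Lemma 1, the coefficients in steps 3 and 4 satisfy $1/c\le2\kappa$ and $k\lambda/c\le1$. The same lemma gives $\|R_i^{\pm1}\|\le4\chi^2$ and $\|A_jA_i^+\|\le2\chi^2$. Together with Lemma 3 and Eq. (7), this gives Table I.

**Table I.** The inversions used by the algorithm.

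| Step | Matrix inverted | Bound on the norm of the inverse |
|---|---|---|
| 2 | $P_iMP_i+I-P_i$ | $\kappa^2$ |
| 3 | $\mathcal L$ | $4(2s+1)^2\chi^2$ |
| 4 | $\mathcal H$ | $1+2s\chi^2$ |

Each matrix in the table is a sum of $O(s^2)$ terms. Each term is a product of $O(1)$ factors that are elementary or were encoded in earlier steps. By (T1) and (T2), each step therefore has polynomial normalization and makes polynomially many calls to the earlier steps.

Errors also grow by only a polynomial factor per step. Indeed, a perturbation of norm $\zeta\le1/(2b)$ changes an inverse of norm at most $b$ by at most $2b^2\zeta$. Inversions are nested only three deep, whatever the value of $s$. Thus step 4 makes polynomially many calls to step 1, and needs it only to inverse polynomial precision.

The norm estimated in step 5 is at least $1/(2\kappa)$ by Lemma 1, and the final vector has norm at least $1/2$. Polynomially many repetitions therefore make each estimate fail with probability at most $\epsilon/(2s)$, and the final postselection with probability at most $\epsilon/2$.

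Only classical numbers pass between stages, so their costs add. The factor $\Gamma$ enters once, through Lemma 2. The remaining gates are reflections, rotations and operations on index registers, and their number per query is polynomial in the stated parameters. ∎

Part (b) requires a bound on the accumulated normalization errors. We prove it in Appendix E.

**Lemma 4.** *Let $A_t$ be the exact run, let $\tilde A_t$ be a $\delta$-run from the same start, and put $\theta=\max\{1,5/\lambda\}$. Then*

$$\|\tilde A_s-A_s\|_F=O(s^2\chi^5\kappa^{4\theta}\delta).$$

Theorem 2(b) follows from part (a), applied with error $\epsilon/3$ and with $\delta$ a small constant multiple of $\epsilon/(s^2\chi^5\kappa^{4\theta})$.

## IV. Discussion

The start used in Refs. [5, 6] has $\gamma=1$, and its columns are exact eigenvectors. Theorem 2 needs only an inverse polynomial overlap. In the input model of Ref. [6], with $\lambda$ constant and with $s,\kappa,k,1/\epsilon$ and the rank polylogarithmic in $nm$, the original iteration takes time $\mathrm{polylog}(nm)$ whenever $1/\gamma$ is also polylogarithmic.

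With no promise on the overlap, Theorems 1 and 2 give $\kappa^{2s}$ up to polynomial factors. The exponential cost identified by Pan *et al.* is therefore avoidable for the reformulated iteration but intrinsic to the original one. In our algorithm it is confined to step 1, which tracks the subspace.

Our results have some limitations. The polynomials have high degree, and we have not optimized them. The lower bound concerns block-encoding and state-preparation access, and does not cover access to matrix entries. Part (a) is polynomial in $1/\lambda$, but the degree in part (b) grows like $1/\lambda$ for small $\lambda$, and we do not know whether this is necessary. Finally, for low-rank data we claim no exponential advantage over quantum-inspired classical algorithms [20].

## V. Conclusion

We determined, up to polynomial factors, the quantum query complexity of the AOP iteration with its original initialization. The nonlinear update reduces to two well-conditioned linear systems even when the iterates do not commute with the data. The motion of the subspace costs $\min\{\gamma^{-2},\kappa^{2s}\}$, and no algorithm avoids this cost. The optimal polynomial factors remain to be found.

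## Appendix A: Proof of Theorem 1

Let $g=4\Gamma^{-1/2}\le1/2$, $\mu=g^{1/s}$ and $M=\mathrm{diag}(1,\mu,\mu,\mu^2)$. Then $\mu^2\ge\Gamma^{-1/s}\ge\kappa^{-2}$. Consider the planes

$$V=\mathrm{span}(ge_1+e_3,\ ge_2+e_4),\qquad V'=\mathrm{span}(ge_1+e_3,\ g^2e_1+ge_2+e_4).$$

Take $\Pi$ to project onto $\mathrm{span}(e_1,e_2)$. A vector $x$ with coefficient vector $\xi$ in either basis has $\|\Pi x\|\ge g(1-g)\|\xi\|$ and $\|x\|\le2\|\xi\|$. Both overlaps are therefore at least $g/4\ge\gamma$.

The two bases are well conditioned and differ by $g^2$. Hence there is an orthogonal matrix $\mathcal O$ with $\mathcal OV=V'$ and $\|\mathcal O-I\|=O(g^2)$. Let the columns of $Q$ be the normalized basis vectors of $V$. Our two inputs are $(M,A_0)$ and $(\mathcal O^TM\mathcal O,A_0)$. Both satisfy the promises. Conjugating $U_M$ by $\mathcal O$ gives an oracle for the second input that is within $O(g^2)$ of $U_M$.

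For the first input, the two columns stay in the planes $\mathrm{span}(e_1,e_3)$ and $\mathrm{span}(e_2,e_4)$. On these planes $M$ acts as $\mathrm{diag}(1,\mu)$ and $\mu\,\mathrm{diag}(1,\mu)$, so the columns always have the same direction in their respective coordinates. Let $h$ be the current Rayleigh quotient of the first column. Up to a common factor, Eq. (1) updates the column lengths by

$$\beta_1\leftarrow\beta_1+\frac{\lambda}{h\beta_1},\qquad\beta_2\leftarrow\beta_2+\frac{\lambda}{\mu h\beta_2}.$$

Comparing term by term, as in Theorem 2 of Ref. [6], shows that $\mu\beta_2\le\beta_1\le\beta_2$ is preserved. In every run, the second column of $A_s$ thus carries at least half of the squared norm. Its direction is $v=(e_2+e_4)/\sqrt2$.

For the second input, the columns of $A_s$ lie in $\mathcal O^TM^sV'$, where

$$M^sV'=\mathrm{span}(e_1+e_3,\ e_1+e_2+e_4).$$

The squared distance from $v$ to $M^sV'$ is $1/5$. For small $g$, its squared distance to $\mathcal O^TM^sV'$ is at least $1/6$.

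Measure whether the first register lies in $\mathcal O^TM^sV'$. The outcome "no" has probability at least $1/12$ for the first target state and $0$ for the second. After allowing for the algorithm's errors, the gap is at least $1/12-0.04>0.04$. On the other hand, replacing the oracle one query at a time [21] shows that $T$ queries change any outcome probability by $O(Tg^2)$. Hence $T=\Omega(\Gamma)$.

It remains to realize both inputs by data. Given $M>0$ and $Q$, choose $0<C<M$ with simple eigenvalues, whose leading eigenvectors are the columns of $Q$. For small $\eta>0$, write

$$M-C=\sum_{i=1}^nd_id_i^T,\qquad C-2\eta^2(M-C)=2\sum_{i=1}^nz_iz_i^T,$$

with the $z_i$ orthogonal. Take the $2n$ data points $z_i\pm\eta d_i$. Then $XX^T=C$, so the PCA of $X$ is $Q$. For small $\eta$, the graph joining each point to its nearest neighbor is the matching of the pairs, and $XLX^T=4\eta^2(M-C)$. Setting $\lambda_1=1/(4\eta^2)$ gives $\widetilde X\widetilde X^T=M$. The same $\eta$ serves for both inputs.

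Since $\Sigma$ is determined only up to an orthogonal right factor, the two regularized matrices may be taken to be $\widetilde X$ and $\mathcal O^T\widetilde X$. The bound therefore also holds for queries to a circuit preparing $|\psi_{\widetilde X}\rangle$. ∎

## Appendix B: The condition number of the iterates

We prove Lemma 1. Let $A'=\Phi(A)/c$. Since $A^TMP'=A^TM$, Eq. (1) gives $A^TM\Phi(A)=N+\lambda I$. Thus $c(N+\lambda I)^{-1}A^T$ is a left inverse of $MA'$. The pseudoinverse equals any left inverse multiplied by the projector onto the range. In both the operator and the Frobenius norm, therefore,

$$\|(MA')^+\|\le c\,\|(N+\lambda I)^{-1}A^T\|.\tag{B1}$$

Put $a=\|A\|\le1$ and $b=\|(MA)^+\|$. Equations (1) and (B1) give $a'\le(a+\lambda b)/c$ and $b'\le ca/\lambda$. Hence

$$a'b'\le ab+1/\lambda.$$

Initially $ab\le\kappa^2$, and $\|A^+\|\le b$ because $M\le I$. So the condition number of $A_t$ is at most $\chi$. The root mean square of the singular values of $\sqrt kA_t$ is $\|A_t\|_F\in[1/2,1]$, which proves the first claim.

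For $v$ in the column space of $A$ we have $v^TMP'v=v^TMv$. The Cauchy–Schwarz inequality in the inner product defined by $M$ then yields

$$N\le(P'A)^TM(P'A)\le A^TP'A.\tag{B2}$$

The map $\Phi$ commutes with right multiplication by orthogonal matrices, so we may take $N=\mathrm{diag}(x_j)$. Let $\pi_j$ and $\varpi_j$ be the squared lengths of the $j$th columns of $A$ and $P'A$. Then

$$x_j\le\varpi_j\le\pi_j,\qquad\|\Phi(A)\|_F^2=\sum_j\varpi_j(1+\lambda/x_j)^2.\tag{B3}$$

With $x=\sum_jx_j\in[1/(4\kappa^2),1]$, Cauchy–Schwarz gives

$$\|\Phi(A)\|_F^2\ge\sum_j\frac{(x_j+\lambda)^2}{x_j}\ge\frac{(x+k\lambda)^2}{x}\ge\Big(\frac1{2\kappa}+k\lambda\Big)^2.$$

Finally, $c\ge\|\Phi(A)\|_F$ by Eq. (2). ∎

## Appendix C: The projectors onto the moving subspaces

We prove Lemma 2. Write $D=M^t$, $P=P_0$, and use $\perp$ for complementary projectors.

**1. An oblique projector.** The matrix $\Xi=D^{-1}P_tD$ has range $V_0$ and fixes $V_0$ pointwise. We claim that

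$$\|\Xi\|\le3\Gamma.\tag{C1}$$

Clearly $\|\Xi\|\le\kappa^{2t}$. Suppose $\gamma>0$, and let $y$ be a unit vector. Choose $x\in V_0$ with $\Pi x=\Pi y$, and put $z=y-x$. Then $\|x\|\le1/\gamma$, $\|z\|\le2/\gamma$ and $\Pi z=0$. If $\tau$ is the $k$th largest eigenvalue of $M$, then

$$\tau^t\gamma\|\Xi z\|\le\|D\Xi z\|=\|P_tDz\|\le\tau^t\|z\|.$$

Hence $\|\Xi y\|\le\|x\|+\|\Xi z\|\le3/\gamma^2$, which proves (C1).

**2. A formula for $P_t$.** For $0<\eta\le1/(6\Gamma)$ and an integer $\ell\ge1$, define

$$B_\eta=\eta^{-1}P+\eta P^\perp,\qquad G_\eta=DB_\eta D,$$

$$C(x)=\frac{x-1}{x+1},\qquad f(x)=\frac12\sum_{l=-\ell}^{\ell-1}C(4^lx).$$

Decreasing $\eta$ approximately scales $G_\eta$ up on $V_t$ and down on $V_t^\perp$. The function $f$ detects the direction of this change at all scales at once. Precisely, we claim that

$$\big\|f(G_{\eta/4})-f(G_\eta)-(2P_t-I)\big\|\le12\ell\eta\Gamma+32\cdot4^{-\ell}\kappa^{4s}/\eta.\tag{C2}$$

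To see this, let $Y=DB_\eta^{1/2}$, so that $G_\eta=YY^T$, and put

$$\hat Y=Y(I-\eta\,\Xi P^\perp)=\eta^{-1/2}DP+\eta^{1/2}P_t^\perp DP^\perp .$$

Then

$$\hat G_\eta:=\hat Y\hat Y^T=\eta^{-1}DPD+\eta P_t^\perp DP^\perp DP_t^\perp$$

is block diagonal with respect to $V_t\oplus V_t^\perp$. With $\xi=3\eta\Gamma\le1/2$, Eq. (C1) gives

$$(1-\xi)^2G_\eta\le\hat G_\eta\le(1+\xi)^2G_\eta.$$

The function $C(x)=1-2/(x+1)$ is operator monotone on $(0,\infty)$, and $|C(ax)-C(x)|\le|\ln a|/2$. Therefore $\|f(\hat G_\eta)-f(G_\eta)\|\le2\ell\xi$. The same bound holds with $\eta/4$ in place of $\eta$. These two errors give the first term of (C2).

On $V_t$ we have $\hat G_{\eta/4}=4\hat G_\eta$, and on $V_t^\perp$ we have $\hat G_\eta=4\hat G_{\eta/4}$. The sum defining $f$ telescopes:

$$f(4x)-f(x)=\tfrac12\big[C(4^\ell x)-C(4^{-\ell}x)\big]\in\big[1-4^{-\ell}(x+1/x),\,1\big].$$

The eigenvalues of $\hat G_\eta$ and $\hat G_{\eta/4}$ lie in $[\eta\kappa^{-4s}/16,\,16/\eta]$. This gives the second term of (C2).

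Take $\ell=\lceil\log_2(6144\,\kappa^{6s}/\epsilon^2)\rceil$ and $\eta=\epsilon/(48\ell\Gamma)$. Since $\Gamma\le\kappa^{2s}$, the right side of (C2) is at most $\epsilon/2$. By (T1), it remains to encode each $C(4^lG_\eta)$ with normalization 1 and error $\epsilon/(4\ell)$. The case $\eta/4$ is identical.

**3. Implementation with a catalyst.** We adapt Theorem 3.2 of Ref. [14] to a contraction. Put $\Delta=2^lD$, $B=B_\eta$ and

$$U=\begin{pmatrix}\tanh\ln\Delta&\operatorname{sech}\ln\Delta\\ \operatorname{sech}\ln\Delta&-\tanh\ln\Delta\end{pmatrix}=(\Delta^2+I)^{-1}\begin{pmatrix}\Delta^2-I&2\Delta\\2\Delta&I-\Delta^2\end{pmatrix}.$$

This matrix is orthogonal. Given a unit vector $z$, let $u=\Delta(I+\Delta B\Delta)^{-1}z$. Then

$$z=\Delta Bu+\Delta^{-1}u,\qquad z':=C(4^lG_\eta)z=\Delta Bu-\Delta^{-1}u.$$

Set $w=(B-I)u$ and $w'=(B+I)u$. Direct multiplication gives $U(z\oplus w)=z'\oplus w'$. Also $w=rJw'$, where $r=(1-\eta)/(1+\eta)$. Hence the contraction $S=(I\oplus rJ)U$ satisfies

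$$S(z\oplus w)=z'\oplus w.$$

Since $U$ preserves norms, $(r^{-2}-1)\|w\|^2\le1$, and so $\|w\|^2\le1/(4\eta)$.

Take a direct sum of $T+1$ copies of the system, indexed by a register with values $0,\dots,T$. Apply $S$ to the pairs of copies $(1,0),\dots,(T,0)$ in turn. This contraction maps

$$T^{-1/2}(w,z,\dots,z)\ \longmapsto\ T^{-1/2}(w,z',\dots,z').$$

Omitting $w$ from the input changes the output by at most $(4\eta T)^{-1/2}$. Thus, if we prepare the uniform superposition over $1,\dots,T$ and project onto it at the end, we encode $C(4^lG_\eta)$ with normalization 1 and this error. It suffices to take $T=O(\Gamma\ell^3/\epsilon^3)$.

**4. Implementation of $U$.** We need $U$ with normalization 1 and error $O(\zeta)$, where $\zeta$ is a small multiple of $\epsilon/(\ell T)$. Consider

$$q(x)=-\sum_{j=1}^b\frac{(1-x^2)^j}{2j}.$$

This polynomial maps $[-1,1]$ into $[-b,0]$, and on $(0,1]$ it differs from $\ln x$ by at most $(1-x^2)^b/x^2$. With $b=O(\alpha^2\kappa^4\log(s\alpha\kappa/\zeta))$, the difference is at most $\zeta/s$ on the spectrum of $M/\alpha$.

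For real $a$, the functions $\tanh(tv+a)$ and $\operatorname{sech}(tv+a)$ are $s$-Lipschitz on the real line. They are analytic and $O(1)$ for $|\mathrm{Im}\,v|\le1/s$. By Bernstein's theorem [22, Theorem 8.2], polynomials of degree $O(sb\log(sb/\zeta))$ approximate them within $\zeta$ on $[-b,b]$.

Take $a=t\ln\alpha+l\ln2$ and compose these polynomials with $q$. The results are bounded by 2 on $[-1,1]$, and at $M/\alpha$ they give the entries of $U$ within $2\zeta$. Now (T3), (T1) and (T4) implement $U$ with $\mathrm{poly}(s,\kappa,\alpha,\log(1/\zeta))$ queries. As $\log\Gamma\le2s\log\kappa$, multiplying by $O(\ell T)$ gives the stated cost. ∎

## Appendix D: Unrolling the Gram recursion

We prove Lemma 3. Consider the subsets $S\subseteq\{1,\dots,d\}$ that contain $d$, stored as strings of $d-1$ bits. They form a tree with root $\{d\}$, in which the children of $S$ are the sets $S\cup\{j\}$ with $j<\min S$. Define

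$$\mathcal W=\sum_S|S\rangle\langle S|\otimes W_{\min S},\qquad\mathcal Z=\sum_S|S\rangle\langle S|\otimes Z_{\min S},$$

$$\mathcal K=\sum_S\sum_{j<\min S}|S\rangle\langle S\cup\{j\}|\otimes K_{\min S,\,j},\qquad\mathcal L=\mathcal W+\mathcal K-\mathcal K^T.$$

Grouping the terms by $i=\min S$ and $j$ gives the stated decomposition. The single-qubit factors are the identity and operators $|a\rangle\langle b|$ with $a,b\in\{0,1\}$.

Each vertex has at most one parent, so $\mathcal K\mathcal Z\mathcal K^T$ is block diagonal. Equation (6) then reads $\mathcal Z^{-1}=\mathcal W+\mathcal K\mathcal Z\mathcal K^T$. With $\mathcal N=\mathcal Z^{1/2}\mathcal K\mathcal Z^{1/2}$, it follows that

$$\mathcal L=\mathcal Z^{-1/2}(I+\mathcal N)(I-\mathcal N^T)\mathcal Z^{-1/2},\qquad\mathcal N\mathcal N^T=I-\mathcal Z^{1/2}\mathcal W\mathcal Z^{1/2}\le I.$$

The matrix $\mathcal N$ moves each vertex to its parent, so $\mathcal N^d=0$. Both $(I+\mathcal N)^{-1}$ and $(I-\mathcal N^T)^{-1}$ are therefore sums of $d$ contractions, and $\|\mathcal L^{-1}\|\le d^2\beta$.

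Finally, $\mathcal N$ annihilates vectors supported at the root. The root block of $(I-\mathcal N^T)^{-1}(I+\mathcal N)^{-1}$ is thus $I$, and that of $\mathcal L^{-1}$ is $Z_d$. ∎

## Appendix E: Propagation of the normalization errors

We prove Lemma 4. Consider one step $A\mapsto A'=\Phi(A)/c$ of the exact run. In the notation of Eq. (B3), put

$$r_j=\lambda/x_j,\qquad p_j=\frac1{1+r_j},\qquad q_j=(1-p_j)^2,\qquad\omega=\max_jp_j-\min_jp_j.$$

Then $\sum_j\pi_j=1$, $c^2=\sum_j\varpi_j/p_j^2$ and $\varpi_jr_j\ge\lambda$. We first bound the product of the numbers $1+\omega^2$ along the run. We then show that this product controls the growth of errors.

**1. A decreasing potential.** Define

$$\begin{aligned}\Psi(A)&=1+2\lambda\,\mathrm{tr}(A^TAN^{-1})+\lambda^2\|(MA)^+\|_F^2\\&=1+2\sum_j\pi_jr_j+\sum_j\varpi_jr_j^2 .\end{aligned}$$

The trace term depends only on the column space of $A$. For $A'$ we may therefore evaluate it at $P'A$ and apply Eq. (B2). For the last term we apply Eq. (B1). This gives

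$$\Psi(A')\le1+2\sum_j\varpi_jr_j+c^2\sum_j\pi_jq_j.\tag{E1}$$

Let $p_*=\min\{1,1/c\}$ and $q_*=(1-p_*)^2$. Since $4r_j\le p_j^{-2}$, Eq. (E1) implies

$$\Psi(A')\le1+\tfrac32c^2\le\frac5{2p_*^2}.\tag{E2}$$

Next subtract (E1) from $\Psi(A)$, using $c\le1/p_*$ and $r_j^2=q_j/p_j^2$. Add the quantity

$$q_*\sum_j\Big(\frac{\pi_j}{p_*^2}-\frac{\varpi_j}{p_j^2}\Big)=q_*(p_*^{-2}-c^2)=0.$$

The result is

$$\begin{aligned}\Psi(A)-\Psi(A')\ge{}&\sum_j(\pi_j-\varpi_j)\Big(2r_j-\frac{q_j-q_*}{p_*^2}\Big)\\&+\sum_j\varpi_j(q_j-q_*)\big(p_j^{-2}-p_*^{-2}\big).\end{aligned}$$

Here $q_j-q_*=(p_*-p_j)(2-p_j-p_*)$. Every term of the first sum is nonnegative. This is clear if $p_j\ge p_*$, and otherwise $(q_j-q_*)/p_*^2\le2(1-p_j)/p_*\le2r_j$. The $j$th term of the second sum equals

$$\varpi_j\frac{(p_j-p_*)^2(2-p_j-p_*)(p_j+p_*)}{p_j^2p_*^2}\ \ge\ \varpi_jr_j\frac{(p_j-p_*)^2}{p_*^2}\ \ge\ \lambda\frac{(p_j-p_*)^2}{p_*^2}.$$

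Since $\sum_j(p_j-p_*)^2\ge\omega^2/2$, Eq. (E2) yields

$$\Psi(A)/\Psi(A')\ge1+\lambda\omega^2/5.$$

At the start, $\Psi(A_0)\le(1+k\lambda\kappa^2)^2$. At all times, $\sum_jx_j\le1$ gives

$$\Psi\ge1+2k\lambda+\lambda^2\sum_jx_j^{-1}\ge(1+k\lambda)^2.$$

Bernoulli's inequality gives $1+\omega^2\le(1+\lambda\omega^2/5)^\theta$. Hence

$$\prod_{t<s}(1+\omega_t^2)\le\big(\Psi(A_0)/\Psi(A_s)\big)^\theta\le\kappa^{4\theta}.\tag{E3}$$

**2. The error in the Gram matrix.** Both runs have the same column spaces. Let $a,b\ge0$ be the smallest numbers with $e^{-a}\rho\le\tilde\rho\le e^b\rho$, and put $h=a+b$. Then $e^{-b}\rho^+\le\tilde\rho^+\le e^a\rho^+$. Substituting in Eq. (5), and using $\Phi(A)=P'A\,\mathrm{diag}(1/p_j)$, we obtain

$$\Phi(A)\,\mathrm{diag}(l_j)\,\Phi(A)^T\le\mathcal F(\tilde\rho)\le\Phi(A)\,\mathrm{diag}(u_j)\,\Phi(A)^T,$$

where

$$\begin{aligned}u_j&=e^bp_j^2+2p_j(1-p_j)+e^aq_j\le\exp\!\big[e^h(bp_j^2+aq_j)\big],\\ l_j&=e^{-a}p_j^2+2p_j(1-p_j)+e^{-b}q_j\ge\exp\!\big[-(ap_j^2+bq_j)\big].\end{aligned}$$

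The first estimate uses $e^y-1\le ye^y$, and the second is Jensen's inequality. For all $i,j$,

$$p_i^2+q_j=1+p_i^2+p_j^2-2p_j\le1+(p_i-p_j)^2\le1+\omega^2.$$

Thus $\ln(u_i/l_j)\le e^h(1+\omega^2)h$. After normalization we have $l\rho'\le\tilde\rho'\le u\rho'$ for scalars $l,u$ with the same bound on $\ln(u/l)$. Taking traces gives $l\le1$ and $u\ge e^{-2\delta}$. Therefore

$$h_{t+1}\le e^{h_t}(1+\omega_t^2)h_t+2\delta,\qquad h_0=0.$$

We may assume $2es^2\kappa^{4\theta}\delta\le1$, since otherwise the lemma is trivial. Induction and Eq. (E3) now give, for all $t\le s$,

$$h_t\le\bar h:=2es\kappa^{4\theta}\delta\le1/s.$$

**3. The error in the iterate.** By Eq. (5), $e^{-h}\mathcal F(\rho)\le\mathcal F(\tilde\rho)\le e^h\mathcal F(\rho)$. Taking traces shows that $|\ln(\tilde c/c)|\le h/2+\delta$. The matrices of step 4 of the algorithm satisfy

$$\tilde E_t-E_t=(c/\tilde c-1)E_t+(\lambda/\tilde c)P_{t+1}H_t^+(\tilde\rho_t^+-\rho_t^+).$$

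By Lemma 1, $\|E_t\|\le2\chi^2$, $\lambda/\tilde c\le1/k$ and $\|\tilde\rho_t^+-\rho_t^+\|=O(k\chi^2\bar h)$. Also $\|H_t^+\|\le\kappa^2\le\chi$. Hence $\|\tilde E_t-E_t\|=O(\chi^3\bar h)$. Finally,

$$\tilde A_s-A_s=\sum_{t<s}E_{s-1}\cdots E_{t+1}(\tilde E_t-E_t)\tilde A_t.$$

Each product $E_{s-1}\cdots E_{t+1}$ has norm at most $2\chi^2$ by Eq. (7), and $\|\tilde A_t\|_F\le1$. The sum has Frobenius norm $O(s\chi^5\bar h)=O(s^2\chi^5\kappa^{4\theta}\delta)$. ∎
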